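# Reversible Planning with Bounded Domains Is Tractable on Graphs of Bounded Tree-Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A planning problem is reversible if its initial state can be restored from every reachable state. We study such problems when actions may change several variables at once. Fix $d$ and $h$, and suppose that each strongly connected component of the causal graph has domains of size at most $d$ and an interaction graph of tree-depth at most $h$. We show that reversibility can then be tested in polynomial time. When it holds, we can also construct a decision diagram of all reachable states, decide plan existence, and generate a macro plan in polynomial time. For every subgraph-closed class of interaction graphs of unbounded tree-depth, reversible planning is PSPACE-complete at a fixed domain size. In particular, reversible problems with acyclic relaxed causal graphs are tractable when the domain size and the number of effects are bounded. They are PSPACE-complete when either bound is dropped. The constants in our upper bounds are not explicit.

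## 1. Introduction

Many planning domains allow every mistake to be undone. This property alone does not make planning easy, but it does in combination with a suitable problem structure. Jonsson (2009) showed that reversible problems with acyclic causal graphs, which form the class **AR**, can be solved in polynomial time using macros, even if all plans are exponentially long. Chen and Giménez (2010) obtained tractability when the strongly connected components of the causal graph have bounded size.

Neither result covers many objects that share a resource. In Gripper, picking up a ball changes both the ball and the hand, so all balls lie in one large component. Jonsson introduced the relaxed causal graph to handle actions of this kind. His algorithm ReversiblePlanner solves Gripper, but it is incomplete for non-unary actions, since each of its macros has a net effect on only one variable.

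This paper determines when large components are tractable. We measure a component by the tree-depth of its *interaction graph*, which joins two variables if they occur in a common action. For fixed bounds on tree-depth and domain size, we prove two structural results.

1. If the goal is reachable but not yet satisfied, some macro of constant length achieves an additional goal condition and preserves those that already hold (Theorem 3.1).
2. Each strongly connected component of the *state space* has a decision diagram of polynomial size (Theorem 3.3).

The first result follows quickly from a well-quasi-ordering argument. The second is the main technical contribution. It allows us to test reversibility instead of assuming it, and to construct the entire set of reachable states of a reversible problem.

We use these results to define a class $\mathbf{TR}(d,h)$ that can be recognized and solved in polynomial time for each fixed $d$ and $h$ (Theorem 4.2). The classes $\mathbf{TR}(d,h)$ include the two tractable cases mentioned above. Among subgraph-closed classes of interaction graphs, exactly those of bounded tree-depth make reversible planning tractable for every fixed domain size, unless P = PSPACE (Theorem 5.1).

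Tree-depth is already implicit in Jonsson's definitions. If the relaxed causal graph is acyclic, then the tree-depth of each component is at most the largest number of effects of an action. We thus obtain a complete polynomial-time algorithm for reversible problems of this form with bounded domains and boundedly many effects. Dropping reversibility or either bound makes the problem hard (Theorems 5.2 and 5.3).

Our constants come from finiteness arguments, and we give no bounds on them. The results classify complexity and make no claim of practical efficiency.

Section 2 fixes notation. Section 3 treats problems of bounded tree-depth, and Section 4 extends the results to acyclic combinations of such problems and to domains with objects. Section 5 contains the hardness results, Section 6 discusses earlier work, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Notation

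We follow the notation of Jonsson (2009). A planning problem is a tuple $P=\langle V,init,goal,A\rangle$, where $V$ is a set of variables with finite domains, $init$ is a state, $goal$ is a partial state, and $A$ is a set of actions. Two partial states *match* if they agree on their common variables, and $x\mid W$ is the restriction of $x$ to $W$.

An action $a$ consists of partial states $pre(a)$ and $post(a)$, the latter non-empty. It is applicable in states that match $pre(a)$, and it overwrites them with $post(a)$. The variables of $post(a)$ are its *effects*. An effect may repeat the value given in the pre-condition. The *scope* of $a$ is the set of all variables that it mentions.

We write $s\to t$ if some action sequence leads from $s$ to $t$, and $s\leftrightarrow t$ if $s\to t$ and $t\to s$. A state $s$ is *reachable* if $init\to s$.

**Definition 2.1.** *A problem is reversible if $s\to init$ for each reachable state $s$. It is dead-end-free if the goal can be achieved from each reachable state.*

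A *macro* is a sequence of actions and previously defined macros. A *macro plan* is a list of macros, the last of which expands to a plan.

The *causal graph* has an edge $(w,v)$, $w\ne v$, if some action has $w$ in its scope and $v$ among its effects. The *interaction graph* is undirected and joins two variables if they lie in a common scope.

All forests are finite and rooted. The *height* of a forest is the largest number of nodes on a path that descends from a root. A *subforest* is a set of nodes closed under taking parents. An *elimination forest* of a graph is a forest on its vertices such that each edge of the graph joins a node to one of its ancestors. The *tree-depth* is the least height of an elimination forest.

**Definition 2.2.** *A problem is $(d,h)$-bounded if its domains have size at most $d$ and its interaction graph has tree-depth at most $h$.*

A depth-first search forest is an elimination forest, and its height is less than $2^h$ if the tree-depth is at most $h$ (Nešetřil & Ossona de Mendez, 2012). After increasing the constant $h$, we may therefore assume that a $(d,h)$-bounded problem comes with an elimination forest of height at most $h$. By adding unused values, we may also take each domain to be $\{1,\ldots,d\}$.

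A *decision diagram* for a set of states is a deterministic finite automaton that reads the values of the variables in a fixed order and accepts exactly the states in the set.

## 3. Problems of Bounded Tree-Depth

Throughout this section, $P$ is $(d,h)$-bounded. For a subforest $W$ of its elimination forest, let $P[W]$ consist of the variables in $W$ and the actions whose scopes lie in $W$. An action sequence of $P[W]$ that is applicable in $s\mid W$ is also applicable in $s$, and it changes nothing outside $W$.

### 3.1 Plan Generation

Let $s$ be a state and $x$ a partial state. We say that $W$ *repairs $x$ in $s$* if $s\mid W$ does not match $x$, but some sequence of $P[W]$ leads from $s\mid W$ to a state that does. Applying this sequence strictly shrinks the set of variables that violate $x$. Algorithm 1 performs such repairs greedily.

**Algorithm 1** LocalPlanner$(P,s,x,k)$

```
1: seq ← ⟨⟩
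2: while s does not match x do
3:     find a subforest W, |W| ≤ k, that repairs x in s
4:     if there is none then return "fail"
5:     m ← a shortest sequence of P[W] that performs the repair
6:     apply m to s, and append m to seq
7: return seq
```

### 3.2 Examples

Consider binary variables $r,v_1,\ldots,v_n$, where the value 1 represents a token. For each $i$, one action moves a token from $v_i$ to an empty $r$, and another moves it back to an empty $v_i$. The problem is reversible, and its interaction graph is a star. Since the number of tokens is invariant, no macro changes exactly one variable, so ReversiblePlanner cannot move a token from $v_1$ to $v_2$. LocalPlanner does so using $W=\{r,v_1,v_2\}$. A decision diagram for the reachable states has to count tokens, so constant width is not possible in general.

For an example of tree-depth 3, let the $v_i$ be slots in cabinets, each cabinet with a state of its own. Let actions mention $r$, one cabinet, and one slot of that cabinet in any way. Our results allow any number of cabinets, of arbitrary and different sizes.

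### 3.3 Theoretical Properties

**Theorem 3.1.** *For all $d$ and $h$ there is a constant $k$ such that the following hold in each $(d,h)$-bounded problem.*

1. *If $s$ does not match $x$, and $s\to t$ for some $t$ that matches $x$, then a subforest with at most $k$ nodes repairs $x$ in $s$.*
2. *If $s\leftrightarrow t$ and $s\ne t$, then there is a subforest $W$ with at most $k$ nodes such that $s\mid W\ne t\mid W$ and $(s\mid W)\leftrightarrow(t\mid W)$ in $P[W]$.*

**Theorem 3.2.** *Fix $d$ and $h$, and let $k$ be as in Theorem 3.1. If a $(d,h)$-bounded problem is reversible or dead-end-free, then* LocalPlanner$(P,init,goal,k)$ *returns a plan if and only if one exists. The plan has length at most $d^kg$, where $g$ is the number of goal conditions violated initially, and is at most $hd^k$ times longer than optimal. The running time is a polynomial whose degree is independent of $d$ and $h$.*

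Both proofs are in Appendix A. The idea is that only finitely many labelled forests are minimal among those that admit a repair.

**Theorem 3.3.** *For all $d$ and $h$ there is a constant $c$ such that, in each $(d,h)$-bounded problem with $n$ variables and for each state $s$, the set $\{t:s\leftrightarrow t\}$ has a decision diagram with at most $(n+2)^c$ nodes. The variables may be read in any preorder of the elimination forest.*

Theorem 3.3 does not assume reversibility. Its proof, in Appendix B, starts from the fact that mutual reachability is preserved when two subforests are glued along a third. We show that in a sufficiently rich forest, this forces each tree to influence the others only through an element of an abelian group. Partial sums of these elements take polynomially many values. Forests that are not rich are handled by an ordinal induction.

**Theorem 3.4.** *For fixed $d$ and $h$, one can decide in polynomial time whether a $(d,h)$-bounded problem is reversible and, if so, construct a decision diagram of its reachable states.*

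*There is also a single algorithm, given none of the constants $d,h,k,c$, that on each reversible problem returns this diagram together with a plan or a correct report that none exists. For each fixed $d$ and $h$, it runs in polynomial time on reversible $(d,h)$-bounded problems.*

The proof is in Appendix C. Dynamic programming on the diagram also allows us to count the reachable states, or to find one that maximizes a sum of utilities of variable values.

## 4. Extending LocalPlanner

### 4.1 The Class TR

Let $C_1,\ldots,C_m$ be the strongly connected components of the causal graph in topological order. The effects of an action lie in one component $C_i$, and we say that the action *belongs to* $C_i$. Its pre-condition only mentions $C_1,\ldots,C_i$. The *interaction graph of $C_i$* joins two variables of $C_i$ if they lie in the scope of an action that belongs to $C_i$. We call $C_i$ $(d,h)$-bounded if this graph has tree-depth at most $h$ and the domains in $C_i$ have size at most $d$.

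**Definition 4.1.** *A problem belongs to $\mathbf{TR}(d,h)$ if it is reversible and each component either is $(d,h)$-bounded or has at most $h$ variables.*

Dependencies between components are unrestricted, as are the domains in components with at most $h$ variables. In Jonsson's encodings, Tower of Hanoi, Logistics, and Gripper all belong to $\mathbf{TR}(3,2)$. Plans may therefore be exponentially long.

**Theorem 4.2.** *For fixed $d$ and $h$, membership in $\mathbf{TR}(d,h)$ is decidable in polynomial time. For members, one can construct a decision diagram of the reachable states, decide plan existence, and generate a macro plan if one exists, all in polynomial time. If each component with more than one variable is $(d,h)$-bounded, the degree of the polynomial for plan existence and plan generation is independent of $d$ and $h$.*

The proof is in Appendix D. It combines the components in the way that ReversiblePlanner combines single variables.

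### 4.2 Relaxed Causal Graph

Let $A(v)$ be the set of actions that have $v$ as an effect. Jonsson's Definition 4.1 can be restated as follows. The *relaxed causal graph* has an edge $(w,v)$, $w\ne v$, if

1. some action in $A(v)-A(w)$ has a pre-condition on $w$, or
2. $A(w)$ and $A(v)$ intersect, and $A(w)$ is not a proper subset of $A(v)$.

**Lemma 4.3.** *If the relaxed causal graph is acyclic and actions have at most $h$ effects, the interaction graph of each component has tree-depth at most $h$.*

*Proof.* If $v\ne w$ and $A(v)$ and $A(w)$ intersect, then one properly contains the other, since there would otherwise be edges in both directions. Place $w$ above $v$ if $\emptyset\ne A(v)\subsetneq A(w)$. Any two variables above $v$ share an action and are thus comparable, so this order defines a forest. The effects of an action are pairwise comparable and closed upwards. They therefore form a path from a root, and the height is at most $h$.

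Suppose that an action has a pre-condition on $u$, that $u$ is not among its effects, and that $r$ is the root among its effects. The relaxed graph has the edge $(u,r)$. Unless $u$ is a root, it also has an edge from the root of $u$ to $u$. Hence there is a non-empty path from the root of $u$ to $r$. By acyclicity, $u$ is not in the tree of $r$, and the dependencies between trees are acyclic. Each tree is strongly connected in the causal graph through its root. The trees are therefore the components, and each is an elimination tree of its interaction graph. □

**Corollary 4.4.** *For fixed $d$ and $h$, reversible problems with acyclic relaxed causal graphs, domains of size at most $d$, and at most $h$ effects per action can be recognized and solved by macro plans in polynomial time.*

Jonsson defines reversibility variable by variable. For acyclic causal graphs his definition agrees with ours (see Appendix D). For non-unary actions we require the whole problem to be reversible, which is the property he invokes for Gripper.

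### 4.3 Sharing Macros between Objects

Jonsson (2009) also suggests sharing macros between identical objects. Our argument gives a guarantee for this idea.

A *planning domain* has finitely many predicates and action schemas. The pre-conditions and effects of a schema are sets of literals over its parameters. A state is a set of ground atoms over a finite set of objects, and so is a goal. The *graph of a state* joins two objects if they occur together in a true atom.

**Theorem 4.5.** *For each planning domain and each $h$ there is a finite set of parametrized macros with the following property. Suppose that the graph of $s$ has tree-depth at most $h$, and that the goal is achievable from $s$ but does not hold in $s$. Then some instance of one of the macros is applicable in $s$ and strictly enlarges the set of true goal atoms.*

The proof is in Appendix A. Consequently, in a fixed domain, dead-end-free problems whose reachable states have bounded tree-depth have plans of length linear in the number of goal atoms. Here the graph may change from state to state, as it does when packages enter vehicles and vehicles change location.

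## 5. Hardness Results

We use a standard property of deterministic machines (Lewis & Papadimitriou, 1982). Fix a deterministic one-tape machine $M$ over $\{0,1\}$ that decides a PSPACE-complete language using $n$ cells, where $n$ is polynomial in the input length. We assume that $M$ moves its head in each step and accepts by halting on the first cell in a special state.

The configurations that lead to a given halting configuration are closed under both predecessors and successors. Allowing $M$ to run backwards therefore does not change whether it can reach acceptance. Membership in PSPACE holds for planning in general (Bylander, 1994).

**Theorem 5.1.** *There is a constant $d_0$ with the following property. Let $\mathcal C$ be a class of graphs closed under subgraphs. Consider plan existence for reversible problems with domains of size at most $d$ whose components have interaction graphs in $\mathcal C$. If $\mathcal C$ has bounded tree-depth, this problem is in P for each $d$. Otherwise it is PSPACE-complete for each $d\ge d_0$.*

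*Proof.* The first case follows from Theorem 4.2. In the second, the graphs of $\mathcal C$ have depth-first search forests of unbounded height, so $\mathcal C$ contains all paths.

Represent each cell of $M$ by a variable that stores its symbol and, if the head is present, the control state. Each step of $M$ becomes an action whose pre- and post-condition specify the same two adjacent cells. Add the inverse of each action, which makes the problem reversible. There is one component, and its interaction graph is a path. The goal of having the accepting state on the first cell, with a symbol that we may fix in advance, is achievable if and only if $M$ accepts. □

**Theorem 5.2.** *Plan existence for reversible problems with acyclic relaxed causal graphs is PSPACE-complete (a) with two effects per action and unbounded domains, and (b) with binary variables and unboundedly many effects.*

*Proof.* For (a), let one variable $r$ store the control state and head position of $M$, and let binary variables store the cells. Each step and its inverse specify $r$ and one cell in both the pre- and the post-condition. All edges of the relaxed causal graph go from $r$ to the cells.

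For (b), encode $r$ by bits $b_1,\ldots,b_l$, all of which appear in each of these pre- and post-conditions. For each $i$, add an action whose pre- and post-condition both equal $(b_1=0,\ldots,b_i=0)$. These actions change nothing, but they ensure $A(b_1)\supsetneq\cdots\supsetneq A(b_l)\supsetneq A(v)$ for each cell $v$. The relaxed causal graph is thus acyclic. □

**Theorem 5.3.** *Consider problems with acyclic relaxed causal graphs, domains of size at most 4, and at most 3 effects per action. Without reversibility, plan existence is NP-hard. With reversibility, it is NP-hard to decide whether there is a plan of at most a given length.*

*Proof.* We reduce from 3-Partition with numbers in unary (Garey & Johnson, 1979). The question is whether $3m$ items of total size $mB$ exactly fill $m$ bins of size $B$. Introduce a root $r$ with values $0,\ldots,3$. Each item and each bin has a variable with values *new*, *open*, and *done*, and one binary leaf per unit of size. Each row below describes one type of action, with all listed variables as effects.

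| $r$ | Item or bin | One of its leaves |
|---|---|---|
| $0\to1$ | bin: new → open | |
| $1\to2$ | item: new → open | |
| $2\to3$ | item: open → open | $0\to1$ |
| $3\to2$ | bin: open → open | $0\to1$ |
| $2\to1$ | item: open → done | |
| $1\to0$ | bin: open → done | |

Initially $r=0$, all items and bins are new, and all leaves are 0. The goal requires $r=0$, all items and bins done, and all leaves 1. All edges of the relaxed causal graph point away from the root.

In a plan, at most one bin is open at a time, and each item is processed entirely while one bin is open. Item leaves and bin leaves are set alternately. Hence a plan exists if and only if the bins can be filled exactly.

Now add all inverse actions. Each action moves exactly one variable other than $r$ by one step, and the goal requires $2mB+8m$ forward steps. A plan of at most this length is therefore precisely a plan without inverse actions. □

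## 6. Related Work

### 6.1 Complexity Results

Williams and Nayak (1997) exploited reversibility together with acyclic causal graphs. The closest results are those of Jonsson (2009) and Chen and Giménez (2010). The latter show that bounded component size is the limit of tractability for reversible planning when only the causal graph is restricted, under an assumption from parameterized complexity. Their hardness result uses unbounded domains. Theorem 5.1 gives a classification for bounded domains in terms of interaction graphs.

Bounded domains have also been combined with backdoors in the causal graph (Kronegger, Ordyniak, & Pfandler, 2019), and with polytrees of bounded depth, where actions are unary (Bäckström, Jonsson, & Ordyniak, 2019).

Wrochna (2018) found the same boundary, bounded tree-depth, for reconfiguration of graph homomorphisms. The hardness half of Theorem 5.1 is a version of his result for paths. His tractability result concerns moves that recolor one vertex, whereas our actions can exchange conserved resources between subtrees. For constraints in monadic second-order logic, reconfiguration is PSPACE-complete even on forests of bounded depth (Gima, Ito, Kobayashi, & Otachi, 2022).

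### 6.2 Macros and Decision Diagrams

Achieving one subgoal while restoring the earlier ones is the principle behind Korf's (1985) macro tables and the width notions of Chen and Giménez (2007). Theorem 3.1 derives the existence of short macros of this kind from the problem structure. Edelkamp and Kissmann (2008) showed that decision diagrams remain polynomial in Gripper. The use of automata learning to find invariants is known from verification (Vardhan, Sen, Viswanathan, & Agha, 2004).

### 6.3 Petri Nets and Finiteness Arguments

When the interaction graph is a star, interchangeable leaves can be counted, which yields a Petri net. For Petri nets, Leroux (2019) proved a linear bound on the distance between mutually reachable configurations. Eilenberg and Schützenberger (1969) proved that congruences on $\mathbb N^n$ are semilinear, and Hirshfeld (1994) gave a short proof. The gluing property in Appendix B extends their notion of a *slice* from vectors to forests. Kamiński and Lasota (2024) proved decidability of mutual reachability for Petri nets with equality data.

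Well-quasi-orderings of shallow trees are an established tool for coverability (Meyer, 2008; Decker & Thoma, 2016). Improving steps of bounded size play a similar role in $n$-fold integer programming (De Loera, Hemmecke, Onn, & Weismantel, 2008).

## 7. Conclusion

We have shown that reversible planning remains tractable in the presence of large cyclic components, provided that their domains and tree-depth are bounded. Under these bounds, reversibility itself can be tested in polynomial time, and the reachable states have a compact description. Among subgraph-closed restrictions on the interaction graphs, no weaker one gives tractability for all fixed domain sizes, unless P = PSPACE.

We do not know whether the constants $k$ and $c$ can be computed from $d$ and $h$. The single algorithm of Theorem 3.4 does not need them on reversible inputs, but our test that *rejects* irreversible inputs has $k$ built in. It also remains open where the boundary lies for domain sizes below $d_0$.

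## Appendix A. Proofs of Theorems 3.1, 3.2, and 4.5

A labelled forest *embeds* in another if it is isomorphic, including labels, to a subforest of it. In particular, roots are sent to distinct roots.

**Lemma A.1** (cf. Ding, 1992)**.** *Each set of forests of bounded height with labels from a finite set has a finite basis, that is, a finite subset such that every member of the set contains an embedded copy of a member of the subset.*

*Proof.* It suffices to show that embedding is a well-quasi-order, which we do by induction on the height. A tree is given by a root label and a forest of smaller height, so trees are well-quasi-ordered. Forests are finite multisets of trees, and are thus well-quasi-ordered by Higman's (1952) lemma. □

**Labels.** The scope of an action is a clique of the interaction graph, so it lies on a path from a root of the elimination forest. Attach each action to the deepest variable of its scope, and describe it by replacing each variable with its depth. The *action label* of $v$ consists of the depth of $v$ and the set of descriptions attached to $v$. There are finitely many action labels for fixed $d$ and $h$. Any forest carrying such labels at the appropriate depths defines a set of variables and actions. A subforest $W$ defines exactly $P[W]$.

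**Profiles.** The *$k$-profile* of a forest is the set of isomorphism types of its subforests with at most $k$ nodes. For a fixed $k$ and label set there are finitely many profiles. The profile of a disjoint union is determined by those of its parts. The profile of a tree is determined by its root label and the profile of the forest below the root. We can thus compute the profile, with one witness for each type, in a linear number of operations. A finite automaton can compute the profile from a preorder listing by storing one partial profile per level.

*Proof of Theorem 3.1.* For part 1, add to the action label of $v$ the value $s(v)$ and the value $x(v)$, or a blank if $x(v)$ is undefined. Consider the set of all such forests of height at most $h$ in which the whole forest repairs $x$ in $s$. The given forest is in this set, so a member of a finite basis embeds in it. The image $W$ repairs $x$ in $s$.

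For part 2, add $s(v)$ and $t(v)$ to the labels, and use the set of forests whose two states are distinct and mutually reachable. Let $k$ be the largest size of a member of either basis. □

*Proof of Theorem 3.2.* If $P$ is solvable, either hypothesis implies that the goal remains achievable from each state visited. By Theorem 3.1, the algorithm then never fails. Conversely, any sequence that it returns is a plan.

There are at most $g$ iterations, and each appends fewer than $d^k$ actions because $P[W]$ has at most $d^k$ states. Each action changes at most $h$ variables, so every plan has length at least $g/h$. Line 3 is implemented by computing the $k$-profile and testing each of its boundedly many types by exhaustive search. □

*Proof of Theorem 4.5.* Mark the true goal atoms and one false goal atom $\gamma$. Start from an elimination forest of the graph of $s$. Move the arguments of $\gamma$ to a path above all other objects, and add an extra root to carry atoms without arguments. The resulting tree has bounded height, and the arguments of each true or marked atom lie on one path from the root. Label each node with the true or marked atoms whose deepest argument it is, writing depths for arguments and recording truth values and marks.

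Take a finite basis of all trees that arise in this way. For each member, fix a sequence that makes all its marked atoms true, and regard its objects as parameters. Some member embeds in the tree for $s$, onto a set $W$ of objects. Truth values and marks of atoms over $W$ agree with those in that member. The corresponding sequence is therefore applicable in $s$ and changes only atoms over $W$. It makes all marked atoms over $W$ true, and one of them was false. □

## Appendix B. Proof of Theorem 3.3

We prove a more general statement, whose form is suited to induction.

A *scheme* $G$ is a forest whose nodes we call *sorts*. A *$G$-forest* is a forest labelled by sorts, in which roots carry roots of $G$ and the children of a node of sort $\sigma$ carry children of $\sigma$. Let $G_\sigma$ be the scheme formed by the proper descendants of $\sigma$. The *child forest* of a node of sort $\sigma$, consisting of its proper descendants, is a $G_\sigma$-forest.

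We identify isomorphic forests and write $X+Y$ for disjoint union. The *trees of* a forest are its connected components. Given embeddings of $X$ in both $B$ and $C$, we *glue* $B$ and $C$ along $X$ by identifying the two copies of $X$. The result is a $G$-forest $B\cup C$ in which $B\cap C=X$.

**Definition B.1.** *A valuation on $G$ is a partial function $\varphi$ from $G$-forests to an abelian group with the following property. Whenever $B$ and $C$ are subforests of a $G$-forest and $\varphi$ is defined on $B$, $C$, and $B\cap C$, it is defined on $B\cup C$, and*
$$\varphi(B\cup C)=\varphi(B)+\varphi(C)-\varphi(B\cap C).$$

We call $\varphi$ *streamable* on a set of forests if there is a constant $c$ such that, for each $n$, some deterministic automaton with at most $(n+2)^c$ states does the following. On any preorder listing of the sorts of a forest $F$ in the set with $|F|\le n$, it outputs $\varphi(F)$ or correctly reports that it is undefined. Equivalently, it uses $O(\log n)$ bits of memory. We only require that these automata exist.

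Our aim is to show that every valuation is streamable on all $G$-forests. In the next two lemmas, $\varphi$ is a valuation with domain $\mathcal S$.

We apply Lemma A.1 also to pairs $X\subseteq Y$ of a forest $Y$ and a subforest $X$, by recording membership in $X$ in the labels. An embedding of a pair $X_i\subseteq Y_i$ in $X\subseteq Y$ identifies $Y_i$ with a subforest of $Y$ such that $Y_i\cap X=X_i$.

**Lemma B.2.** *There is a finite set $\Delta$ such that, for each $F\in\mathcal S$, the value $\varphi(F)$ is a sum of at most $|F|+1$ elements of $\Delta$.*

*Proof.* Take a finite basis of $\mathcal S$, and a finite basis $\{X_i\subsetneq Y_i\}$ of the proper pairs with both members in $\mathcal S$. Let $\Delta$ contain the values of $\varphi$ on the first basis and the differences $\varphi(Y_i)-\varphi(X_i)$.

Start with a member $X\subseteq F$ of the first basis. While $X\ne F$, embed some pair $X_i\subsetneq Y_i$ in $X\subsetneq F$ and replace $X$ with $X\cup Y_i$. This forest is strictly larger and lies in $\mathcal S$. Its value is $\varphi(X)+\varphi(Y_i)-\varphi(X_i)$. □

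The next lemma says that auxiliary trees can be removed from a sufficiently large forest.

**Lemma B.3.** *There is a forest $R$ with the following property. Suppose that $X\in\mathcal S$, that $R$ embeds in $X$, and that $X\subseteq Y$. If $X+U$ and $Y+U$ lie in $\mathcal S$ for some $U$, then $Y\in\mathcal S$.*

*Proof.* Consider all proper pairs $X'\subsetneq Y'$ for which some $U'$ satisfies $X'+U'\in\mathcal S$ and $Y'+U'\in\mathcal S$. Take a finite basis $\{X_i\subsetneq Y_i\}$, with witnesses $U_i$. Let $R$ be the disjoint union, over all $i$, of $|X_i|+1$ copies of $U_i$.

We use induction on $|Y|-|X|$, the case $X=Y$ being trivial. Otherwise, embed some $X_i\subsetneq Y_i$ in $X\subsetneq Y$. Since $X_i$ meets at most $|X_i|$ trees of $X$, some copy of $U_i$ in $X$ lies in trees that do not meet $X_i$. The corresponding trees of $Y$ do not meet $Y_i$ either, since otherwise one of their roots would lie in $Y_i\cap X=X_i$.

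Thus $Y_i+U_i$ is a subforest of $Y$, and its intersection with $X$ is $X_i+U_i$. Both lie in $\mathcal S$, as does $X$. Hence $X^*=X\cup Y_i\in\mathcal S$. Gluing $X^*$ and $X+U$ along $X$ gives $X^*+U\in\mathcal S$. The induction hypothesis now applies to $X^*\subseteq Y$. □

For $m\ge1$, a $G$-forest is *$m$-rich* if, for each root $\sigma$ of $G$, it has at least $m$ roots of sort $\sigma$ whose child forests are $m$-rich $G_\sigma$-forests. Otherwise it is *$m$-poor*. The only forest over the empty scheme is rich. By induction on the height, every $G$-forest with at most $m$ nodes embeds in every $m$-rich one.

**Lemma B.4.** *Suppose that, for each root $\sigma$ of $G$, all valuations on $G_\sigma$ are streamable. Then each valuation $\varphi$ on $G$ is streamable on the $m$-rich forests for some $m$.*

*Proof.* Let $\mathcal S$ be the domain of $\varphi$ and $\Gamma$ its group. If some forest embeds in no member of $\mathcal S$, then $\varphi$ is undefined on all $m$-rich forests for large $m$. We may thus assume that each forest embeds in a member of $\mathcal S$.

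Fix $Z_0\in\mathcal S$, and let $\mathcal S'$ consist of the members of $\mathcal S$ in which $Z_0+Z_0$ embeds. Fix $Z_1\in\mathcal S'$ in which the forest $R$ of Lemma B.3 embeds, and let $m=|Z_1|+1$.

*Step 1: admissible trees.* Call a tree $T$ *admissible* if $Z_T+T\in\mathcal S$ for some $Z_T$ in which $Z_0$ embeds. Every tree of a member of $\mathcal S'$ is admissible, since it meets at most one of the two copies of $Z_0$. We also have the following property.

$(*)$ *For each forest $X$ and each forest $Y$ of admissible trees, there is a $Z$ in which $X$ embeds such that $Z+Y\in\mathcal S'$.*

To see this, start with a member $Z$ of $\mathcal S$ in which $X+Z_0+Z_0$ embeds. For each tree $T$ of $Y$ in turn, glue on $Z_T+T$ along a copy of $Z_0$ in $Z$. This enlarges $Z$ and adds $T$ as a new tree, leaving the previously added trees unchanged.

*Step 2: a group.* Regard forests of admissible trees as elements of the free abelian group $\Phi$ generated by the admissible trees. Define
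$$\Lambda=\{(E-E',\ \varphi(E)-\varphi(E')):E,E'\in\mathcal S'\}\subseteq\Phi\times\Gamma,$$
and say that the pair $(E,E')$ *realizes* the corresponding element. The set $\Lambda$ contains zero and is closed under negation.

To prove closure under addition, take pairs $(E_1,E_1')$ and $(E_2,E_2')$. By $(*)$ there is a forest
$$H=Z+E_1+E_1'+E_2+E_2'+Z_1\in\mathcal S'.$$
Let $E$ be any of the four given forests. Gluing a further copy of $H$ along $E$ adds the trees of $H-E$ and changes the value by $\varphi(H)-\varphi(E)$. Hence the two forests
$$H+(H-E_1')+(H-E_2')\quad\text{and}\quad H+(H-E_1)+(H-E_2)$$
lie in $\mathcal S'$ and realize the sum of the two elements. Thus $\Lambda$ is a subgroup. Taking $E_2=E_2'$ also shows that each element of $\Lambda$ is realized by a pair whose second member has the form $Z_1+U$.

*Step 3: a criterion.* Let $F$ be $m$-rich, so that we may regard $Z_1$ as a subforest of $F$. We claim that $\varphi(F)$ is defined and equals $g$ if and only if all trees of $F$ are admissible and
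$$(F-Z_1,\ g-\varphi(Z_1))\in\Lambda. \tag{1}$$

If $F\in\mathcal S$, then $F\in\mathcal S'$, and necessity follows. Conversely, by Step 2 the element in (1) is realized by a pair $(F+U,Z_1+U)$. Lemma B.3 then gives $F\in\mathcal S$. Since $F+U$ is obtained by gluing $F$ and $Z_1+U$ along $Z_1$,
$$\varphi(F)-\varphi(Z_1)=\varphi(F+U)-\varphi(Z_1+U)=g-\varphi(Z_1).$$
This proves the claim.

For an admissible tree $T$, let $\chi(T)$ be the class of $(T,0)$ in $(\Phi\times\Gamma)/\Lambda$. By the claim, for rich $F$ it suffices to know whether all trees of $F$ are admissible and, if so, the sum of their $\chi$-values.

*Step 4: $\chi$ is a valuation.* Let $B$ and $C$ be non-empty subforests of one tree, and suppose that $B$, $C$, and $T=B\cap C$ are admissible. Using $(*)$, first choose $Z+T\in\mathcal S'$. Then choose $Z'+B$ and $Z''+T+C$ in $\mathcal S'$ such that $Z$ embeds in both $Z'$ and $Z''$. Let $Z^*$ be the result of gluing $Z'$ and $Z''$ along $Z$.

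We can glue $Z'+B$ and $Z''+T+C$ along $Z+T$ in two ways, sending $T$ either to the separate tree $T$ or into $C$. The results are
$$Z^*+B+C\quad\text{and}\quad Z^*+T+(B\cup C).$$
By Definition B.1, both lie in $\mathcal S'$ and have the same value. Hence $B\cup C$ is admissible and $\chi(B\cup C)=\chi(B)+\chi(C)-\chi(T)$. On trees with root sort $\sigma$, regarded as a function of the child forest, $\chi$ is therefore a valuation on $G_\sigma$.

*Step 5: the automaton.* By hypothesis, each of these valuations is streamable. The automaton computes $\chi(T)$ for one tree at a time and maintains the running sum, or a flag if some tree is inadmissible. By Lemma B.2, each running sum is a sum of at most $n$ elements of a fixed finite set. The group is abelian, so there are polynomially many such sums. Step 3 determines the output. □

Define the *rank* of a scheme recursively as the ordinal $\mathrm{rk}(G)=\bigoplus_\sigma\omega^{\mathrm{rk}(G_\sigma)}$, where the natural sum ranges over the roots of $G$. This is the measure used for the hydras of Kirby and Paris (1982). For each root $\sigma$ we have $\mathrm{rk}(G_\sigma)<\omega^{\mathrm{rk}(G_\sigma)}\le\mathrm{rk}(G)$. Replacing one tree of $G$ by finitely many trees of smaller rank decreases the rank of $G$.

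**Lemma B.5.** *Suppose that all valuations on schemes of smaller rank than $G$ are streamable. Then for each $m$, each valuation $\varphi$ on $G$ is streamable on the $m$-poor forests.*

*Proof.* Call a node *rich* if its child forest is $m$-rich. The *census* of a node records, for each sort of child, the number of its rich children of that sort, capped at $m$. We treat the roots as children of a virtual top node, which also has a census.

*Recoding.* By induction on the height of $G$, we construct finitely many schemes $G'$ of smaller rank, each with a map $\rho$ from $G'$-forests to $G$-forests. We also convert each poor forest $F$ into a forest $F'$ over one of these schemes such that $\rho(F')=F$. There is nothing to do for the empty scheme.

For a poor forest $F$, let $\sigma$ be the first root sort, in a fixed order, for which the number $b$ of rich roots is less than $m$. By induction we have schemes $H_1,\ldots,H_l$ and maps $\rho_1,\ldots,\rho_l$ for the poor $G_\sigma$-forests. Obtain $G'$ from $G$ by replacing the tree of $\sigma$ with

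- $b$ disjoint copies of $G_\sigma$, and
- for each $i\le l$, a new root $\sigma_i$ with $H_i$ below it.

All new trees have smaller rank than the tree they replace, and $G'$ depends only on $\sigma$ and $b$.

To form $F'$, delete the $b$ rich roots of sort $\sigma$, and relabel the child forest of the $j$-th of them with the $j$-th copy of $G_\sigma$. For each remaining root of sort $\sigma$, convert its child forest into a forest over some $H_i$, and relabel the root $\sigma_i$. Leave the other trees unchanged.

The map $\rho$ is defined on all $G'$-forests. It inserts $b$ roots of sort $\sigma$ and places all trees over the $j$-th copy of $G_\sigma$ below the $j$-th of them, restoring their original sorts. It also relabels each root $\sigma_i$ as $\sigma$ and applies $\rho_i$ to its child forest. Then $\rho(F')=F$.

By induction, each node inserted by $\rho$ is owned by the virtual top or by one node of its argument. For a subforest $B$, the image $\rho(B)$ consists of the nodes of $B$ and the inserted nodes owned by them or by the top. Hence $\rho$ sends subforests to subforests and preserves their unions and intersections. It follows that $\varphi\circ\rho$ is a valuation on $G'$, and it is streamable by hypothesis.

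*Simulation.* A preorder listing of $F'$ is obtained from one of $F$ by deleting some nodes and relabelling the others. The choice of $G'$ depends only on the census of the top. The treatment of a node depends only on that census and on three pieces of data for each node on its root path, itself included: the sort, the census, and the number of earlier rich siblings of the same sort, capped at $m$.

Call a node *open* while its subtree is being read. All the required data can be maintained in constant memory, except for the censuses of open nodes. When a node is opened, we split the simulation into one branch for each possible census. When it is closed, its census is known, and we discard the branches that guessed incorrectly. A branch whose guesses make the conversion undefined is also discarded.

At most one branch survives for each assignment of guesses to the open nodes, so the number of branches is bounded by a constant. Each branch runs an automaton for some $\varphi\circ\rho$ on at most $n$ nodes. The total memory is thus $O(\log n)$ bits. At the end only the correct branch remains, and it outputs $\varphi(\rho(F'))=\varphi(F)$. □

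**Lemma B.6.** *Every valuation is streamable.*

*Proof.* We use induction on the rank of the scheme. Lemma B.4 provides $m$ and an automaton for the $m$-rich forests. Lemma B.5 provides one for the $m$-poor forests. Run both, and use the census of the top to select the output. □

*Proof of Theorem 3.3.* Label each node with an action label and two values $s(v)$ and $t(v)$. Taking the sequence of labels on the root path of a node as its sort turns these forests into $G$-forests, for a scheme $G$ that depends only on $d$ and $h$. Let $\varphi(F)=0$ if the two states of $F$ are mutually reachable using the actions of $F$, and let $\varphi(F)$ be undefined otherwise.

Suppose that $\varphi$ is defined on $B$, $C$, and $B\cap C$. Starting from $s$ on $B\cup C$, we can

1. move $B$ from $s$ to $t$,
2. move $B\cap C$ from $t$ back to $s$, and
3. move $C$ from $s$ to $t$.

This reaches $t$ on $B\cup C$, and the opposite direction is symmetric. Hence $\varphi$ is a valuation, and it is streamable by Lemma B.6.

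Now fix the problem, the state $s$, and a preorder. The sort of the next node is determined by its position and by the values of $t$ on its root path. Adding the position and at most $h$ such values to the memory of the automaton gives the required decision diagram. □

## Appendix C. Proof of Theorem 3.4

We use the following result of Angluin (1987). There is a learner that asks membership queries about an unknown regular language and proposes deterministic automata. Suppose that each proposal is answered with a word of length at most $n$ on which it is wrong, until the process is stopped. Then the total work of the learner is polynomial in $n$, the alphabet size, and the size of the minimal automaton for the language.

Our target is $K=\{t:init\leftrightarrow t\}$, read in a fixed preorder. By Theorem 3.3, its minimal automaton has polynomial size.

A *reduction* of a state $t$ is a subforest $W$ with $|W|\le k$ such that $t\mid W$ and $init\mid W$ are distinct and mutually reachable in $P[W]$. Applying it resets $W$ to its initial values. The resulting state is mutually reachable with $t$ and differs from $init$ on fewer variables. Call $t$ *stuck* if $t\ne init$ and $t$ has no reduction.

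By Theorem 3.1(2), no state of $K$ is stuck. We can thus answer a membership query by applying reductions as long as possible and checking whether we arrive at $init$.

Let $H$ be the set of states accepted by a proposed automaton. We respond as follows.

1. If $init\notin H$, return $init$ as a counterexample.
2. If $H$ contains a stuck state, return it as a counterexample.
3. Suppose that an action leads from some $t\in H$ to some $t'\notin H$. If $t\notin K$, return $t$. If $t'\in K$, return $t'$. If neither applies, stop and report that $P$ is not reversible.
4. If none of the above applies, stop and report that $P$ is reversible with reachable set $H$.

Each test takes polynomial time. For step 2, we take the product of the proposal with the automaton that computes the $k$-profile. For step 3, we run two copies of the proposal for each action, one on $t$ and one on its successor, while checking the pre-condition. All counterexamples are correct, so the process stops after polynomial time.

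The report in step 3 is correct, since $t'$ is reachable and lies outside $K$. In step 4, $H$ contains $init$ and is closed under actions, so it contains all reachable states. Reductions stay within $H$, and no state of $H$ is stuck. Each state of $H$ therefore reduces to $init$ and lies in $K$. Hence $H=K$ is the reachable set, and $P$ is reversible. A plan exists if and only if some $t\in H$ matches the goal, and we obtain one by undoing the reductions of $t$ in reverse order.

The justification of step 4 holds for *every* value of $k$. The single algorithm computes a depth-first search forest and runs the procedure for $k=1,2,\ldots$ in parallel, giving run $k$ a fraction $2^{-k}$ of the time. It stops when some run reaches step 4, and ignores all other outcomes. Its answer is always correct. On a reversible $(d,h)$-bounded problem, the run with the constant of Theorem 3.1 reaches step 4 in polynomial time, and it is slowed down by only a constant factor. □

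## Appendix D. Proof of Theorem 4.2

We define local problems $P_i$ and sets $K_i$ by induction on $i$. An action that belongs to $C_i$ is *usable* if, for each $j<i$, some state of $K_j$ matches its pre-condition. The problem $P_i$ consists of the variables of $C_i$, the initial state $init\mid C_i$, and the usable actions of $C_i$ restricted to $C_i$. The set $K_i$ consists of the reachable states of $P_i$.

By induction on its length, each action sequence applicable in $init$ contains only usable actions and keeps each $C_i$ within $K_i$.

**Lemma D.1.** *$P$ is reversible if and only if each $P_i$ is. In that case, the set of reachable states of $P$ is $K_1\times\cdots\times K_m$.*

*Proof.* Suppose that $P_1,\ldots,P_{i-1}$ are reversible. For each usable action $a$ of $C_i$ we construct, by induction on $i$, a macro $\hat a$ with two properties. It is applicable whenever $C_1,\ldots,C_{i-1}$ have their initial values and $pre(a)\mid C_i$ holds. Its only net effect is that of $a$.

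For each $j<i$, choose $u_j\in K_j$ that matches $pre(a)$. Take sequences of $P_j$ from $init\mid C_j$ to $u_j$ and back. Replace each action $b$ in them by $\hat b$, and call the results $go_j$ and $back_j$. Define
$$\hat a=\langle go_{i-1},\ldots,go_1,\ a,\ back_1,\ldots,back_{i-1}\rangle.$$
Whenever $go_j$ or $back_j$ begins, all components before $C_j$ have their initial values. Hence $\hat a$ has both properties.

If all $P_i$ are reversible, the same construction reaches any $(u_1,\ldots,u_m)$ in the product by $\langle go_m,\ldots,go_1\rangle$ and returns by $\langle back_1,\ldots,back_m\rangle$.

Otherwise, let $P_i$ be the first local problem that is not reversible. The macros $\hat a$ reach a state of $P$ whose restriction to $C_i$ cannot return to $init\mid C_i$ in $P_i$. A return sequence in $P$ would restrict to one in $P_i$, so $P$ is not reversible. □

*Proof of Theorem 4.2.* For fixed $h$, tree-depth at most $h$ can be tested in polynomial time by recursively trying each root in each connected component. We then process $C_1,\ldots,C_m$ in order. If $C_i$ has at most $h$ variables, we explore $P_i$ explicitly. Otherwise $P_i$ is $(d,h)$-bounded, and we apply Theorem 3.4. In both cases we decide whether $P_i$ is reversible and, if it is, obtain a diagram for $K_i$. The diagrams tell us which later actions are usable. By Lemma D.1, this decides membership in $\mathbf{TR}(d,h)$, and the concatenation of the diagrams represents the reachable states.

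For a member of the class, a plan exists if and only if each $K_i$ contains a state that matches the goal. To decide this and to build the macros, we need at most $|A|+1$ searches in each $P_i$, one for each pre-condition and one for the goal, each followed by a search back to the initial state. We use breadth-first search for small components and LocalPlanner for $(d,h)$-bounded ones. Theorem 3.2 applies to all these calls, since a reversible problem remains reversible when started in any reachable state. All local sequences have polynomial length, so the macro plan has polynomial size. If breadth-first search is used only on single variables, no exponent in this computation depends on $d$ or $h$. □

Finally, suppose that the causal graph is acyclic. Jonsson calls $v$ reversible if the restriction of $P$ to $v$ and its ancestors is reversible. The local problems of this restriction are local problems of $P$. By Lemma D.1, all variables are therefore reversible if and only if $P$ is.
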